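\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prn}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}
\newtheorem{rmk}{Remark}
\newtheorem*{darboux}{Darboux Property}

\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathfrak m}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\pt}[1]{\langle #1\rangle}

\begin{document}

\title{Additive entropies of partitions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Paszkiewicz and Sobieszek described the real functions of finite partitions
that are additive on independent partitions and continuous on partitions into
two non-null sets, over a finitely additive probability with the Darboux
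property. We give a short, self-contained proof of their theorem. The signed
measure in their description is obtained from two-set partitions by an explicit
formula.
\end{abstract}

\maketitle

\section{Introduction}

A symmetric function $H$ of finite probability vectors is called an
\textbf{additive entropy} if $H(p\otimes q)=H(p)+H(q)$, where
$p\otimes q=(p_iq_j)_{i,j}$. The entropies of Shannon, Hartley and R\'enyi are
the familiar examples, see \cite{AD}. One may also let an entropy depend on the
events themselves, as in the theory of inset entropies begun in \cite{AD2}.

Paszkiewicz and Sobieszek \cite{PS} fixed a nonatomic probability space and
studied \textbf{additive partition entropies}, the functions $I$ of finite
partitions that are additive on independent ones. They showed that if $I$ is
continuous on partitions into two non-null sets, then
\[
 I\pt{A_1,\dots,A_n}=H\bigl(P(A_1),\dots,P(A_n)\bigr)
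   +\sum_{P(A_i)>0}\m(A_i)\log\frac1{P(A_i)}
\]
for a unique additive entropy $H$ and signed measure $\m\ll P$ with
$\m(\Omega)=0$. (Logarithms are to base $2$.) We reprove this result in its full,
finitely additive form as Theorem~\ref{thm:main} in Section~4. The countably
additive form is deduced in Section~5.

Most of the work in \cite{PS} goes into finding $\m$. The change of $I$ under an
exchange of two sets $V,W$ between atoms gives a function $\Delta(V,W)$. This is
extended to overlapping and to large sets, and shown to be transitive, additive
and uniformly continuous. Then $\m$ is built on sets of rational measure by
combinatorial averaging, and extended by a limit (Propositions 4 and 5 and
Lemmas 6 and 7 there).

We avoid this construction by exchanging a \emph{whole atom}. Doing so in
$\pt{V,V^c}$ shows that $\Delta(V,W)=G(W)-G(V)$, where
\begin{equation}\label{eq:G}
 G(A):=\frac{I\pt{A,A^c}}{\log\bigl(P(A^c)/P(A)\bigr)},
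 \qquad 0<P(A)<\tfrac12 .
\end{equation}
The function $G$ is continuous by hypothesis, and it turns out to be $\m$
already, up to a function of $P(A)$. The proof has three parts.
\begin{enumerate}[I]
\item (Propositions \ref{prn:neutral}--\ref{prn:formula}) Exchanging small sets
$V\subset A_i$ and $W\subset A_j$ of equal positive measure changes $I$ by
$[G(W)-G(V)]\log\frac{P(A_j)}{P(A_i)}$.
\item (Lemma \ref{lem:measure}) For a function $g$ given by two ordinary
integrals, $G-g\circ P$ is additive on small sets. This gives $\m$.
\item (Lemma \ref{lem:connect}) Small exchanges connect any two partitions with
the same measures of atoms. This gives $H$.
\end{enumerate}

Several ingredients come from earlier work. The use of exchanges is due to
\cite{PS}, as are the devices of cancelling a ratio against an independent
partition and of exchanging in small instalments. Our
Proposition~\ref{prn:neutral} is a special case of Propositions 1 and 2 there,
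with a more direct proof. Our Proposition~\ref{prn:balance} merges their
Proposition 3 with the last item of their Proposition 4. The idea of making a set
function additive by solving a cocycle equation is Sobieszek's \cite{So}. He
treats discontinuous entropies, starting from the fully extended $\Delta$ of
\cite{PS} and using Zorn's lemma. That a continuous symmetric cocycle on the line
is the Cauchy difference of a continuous function is classical (see \cite{E,JKT}
with \cite{dB}, and also \cite{AI}). We verify the local version needed here by
the standard device of averaging. None of these results is assumed below.

\section{Notation and basic notions}

Let $P$ be a finitely additive probability on an algebra $\cF$ of subsets of
$\Omega$. All subsets of $\Omega$ considered belong to $\cF$. We write $A^c$ for
$\Omega\setminus A$ and $A+B$ for a disjoint union. Our standing assumption is
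the following.

\begin{darboux}
If $0<\theta<P(A)$, then $A$ has a subset of measure~$\theta$.
\end{darboux}

Thus any set $A$ can be \textbf{cut} into finitely many pieces of prescribed
nonnegative measures adding up to $P(A)$. We use this freely.

A \textbf{partition} is a list $\cA=\pt{A_1,\dots,A_n}$ of \textbf{cells},
possibly empty, with $A_1+\dots+A_n=\Omega$. Its nonempty cells are the atoms of
the algebra it generates. A function on the family $\mathfrak A$ of finite
subalgebras of $\cF$ is therefore the same as a function of partitions that
ignores order and empty cells. The common refinement of $\cA$ and $\cB$ is
$\cA\vee\cB=\pt{A_i\cap B_j}_{i,j}$. The two partitions are
\textbf{independent} if $P(A_i\cap B_j)=P(A_i)P(B_j)$ for all $i,j$.

\begin{dfn}
A function $I\colon\mathfrak A\to\R$ is an \textbf{additive partition entropy}
if $I(\cA\vee\cB)=I(\cA)+I(\cB)$ for all independent $\cA,\cB$. It
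\textbf{depends only on the measures of atoms} if
$I\pt{A_1,\dots,A_n}=I\pt{B_1,\dots,B_n}$ whenever $P(A_i)=P(B_i)$ for all $i$.
\end{dfn}

\begin{exm}\label{exm:L}
Let $\m\colon\cF\to\R$ be finitely additive and \textbf{absolutely continuous}
($\m\ll P$), meaning that $\m(A)\to0$ as $P(A)\to0$. Put
\[
 L_\m(\cA):=\sum_{P(A_i)>0}\m(A_i)\log\frac1{P(A_i)} .
\]
This is an additive partition entropy. Indeed, $\m$ vanishes on null sets, and
$\log P(A_i\cap B_j)=\log P(A_i)+\log P(B_j)$ for non-null cells of independent
partitions.
\end{exm}

Let $V,W$ be disjoint sets of equal measure. A partition $\cA$
\textbf{separates} them if $V\subset A_i$ and $W\subset A_j$ for some $i\ne j$.
The \textbf{exchange} of $V$ and $W$ then produces the partition $T\cA$ in which
$A_i$ and $A_j$ are replaced by $(A_i\setminus V)+W$ and $(A_j\setminus W)+V$.
(If $V$ or $W$ is empty, the choice of $i,j$ is part of the data.)

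An exchange preserves the measure of every cell. If $\cA$ and $\cB$ both separate
$V$ and $W$, then $T(\cA\vee\cB)=T\cA\vee T\cB$, so an exchange also preserves
independence. Finally, it can be carried out in $q$ \textbf{instalments}: cut
each of $V,W$ into $q$ pieces of equal measure and exchange one pair at a time.

\section{Some preliminary statements}

\begin{lem}\label{lem:connect}
Let $\cA=\pt{A_1,\dots,A_n}$ and $\cB=\pt{B_1,\dots,B_n}$ satisfy
$P(A_i)=P(B_i)$ for all $i$, and let $\eta>0$. Then finitely many exchanges of
sets of measure at most $\eta$ carry $\cA$ to $\cB$.
\end{lem}

\begin{proof}
Since $P(A_1\setminus B_1)=P(B_1\setminus A_1)$, we can cut
$A_1\setminus B_1=V_2+\dots+V_n$ with $P(V_j)=P(B_1\cap A_j)$. Exchanging $V_j$
with $B_1\cap A_j$ for $j=2,\dots,n$ turns the first cell into $B_1$. Repeat with
the remaining cells inside $B_1^c$. To meet the bound $\eta$, use instalments.
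\end{proof}

From now on $I$ is an additive partition entropy.

\begin{prn}\label{prn:neutral}
An exchange of null sets does not alter $I$. Neither does an exchange between two
cells of equal measure.
\end{prn}

\begin{proof}
Say $V\subset A_1$ and $W\subset A_2$. In both cases there is $\theta\in[0,1]$
with $P(V)=\theta P(A_1)$ and $P(W)=\theta P(A_2)$. Let $B$ be the union of $V$,
$W$ and a subset of measure $\theta P(A_i)$ of each further cell $A_i$. Then
$\cB=\pt{B,B^c}$ is independent of $\cA$ and of $T\cA$. The partitions
$\cA\vee\cB$ and $T\cA\vee\cB$ have the same cells, up to order. Hence
$I(\cA)+I(\cB)=I(T\cA)+I(\cB)$.
\end{proof}

Now fix disjoint sets $V,W$ with $P(V)=P(W)>0$. For a partition $\cA$ separating
them, let $A_V$ and $A_W$ be the cells that contain $V$ and $W$, and put
\[
 \delta(\cA):=I(T\cA)-I(\cA),\qquad r(\cA):=\log\frac{P(A_W)}{P(A_V)} .
\]
By the properties of exchanges noted above, both $\delta$ and $r$ are additive on
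independent partitions that separate $V$ and $W$. By
Proposition~\ref{prn:neutral}, $\delta$ vanishes wherever $r$ does. So the next
statement is immediate for jointly independent partitions. Its point is that
independence is not needed.

\begin{prn}\label{prn:balance}
If $\cA_1,\dots,\cA_k$ separate $V$ and $W$, and $\sum_i r(\cA_i)=0$, then
$\sum_i\delta(\cA_i)=0$.
\end{prn}

\begin{proof}
Define $p_i\in(0,1)$ by $\log\frac{1-p_i}{p_i}=-r(\cA_i)$. Choose a positive
integer $q$ such that $\prod_ip_i$ and $\prod_i(1-p_i)$ are both at least $1/q$.
Let $\cJ=\cA_1\vee\dots\vee\cA_k$.

Suppose first that $P(V)\le P(J_V)/q$ and $P(W)\le P(J_W)/q$. Cut every cell $J$
of $\cJ$ into pieces $J^K$, indexed by $K\subset\{1,\dots,k\}$, with
\[
 P(J^K)=P(J)\prod_{i\in K}p_i\prod_{i\notin K}(1-p_i).
\]
By the choice of $q$ we can arrange that $V\subset J_V^{\{1,\dots,k\}}$ and
$W\subset J_W^{\emptyset}$. Let $C_i$ be the union of all the pieces with
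$i\in K$. Then $\cC_i=\pt{C_i,C_i^c}$ separates $V$ and $W$, we have
$r(\cC_i)=-r(\cA_i)$, and $\cJ,\cC_1,\dots,\cC_k$ are jointly independent. Thus
$r$, and with it $\delta$, vanishes on each $\cA_i\vee\cC_i$ and on
$\cC_1\vee\dots\vee\cC_k$. Therefore
\[
 \sum_i\delta(\cA_i)=-\sum_i\delta(\cC_i)=0 .
\]

In general, exchange $V$ and $W$ in $q$ instalments, in all the $\cA_i$ at once.
The measures of the cells of each $\cA_i$, and of their common refinement, stay
fixed throughout. So every instalment has the same values of $r$. It also falls
under the first case, because its sets have measure $P(V)/q$ and
$P(V)\le P(J_V),P(J_W)$. Add up the $q$ resulting equalities.
\end{proof}

\section{The main result}

We use the notions of continuity of \cite{PS}. Sets carry the pseudometric
$P(A\triangle B)$. On $\mathfrak A$ put
\[
 D(\cA,\cB):=\inf\{P(Z):\cA|_{Z^c}=\cB|_{Z^c}\}+|N(\cA)-N(\cB)|,
\]
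where $\cA|_{Z^c}$ is the trace of the algebra on $Z^c$ and $N$ counts the
non-null atoms.

\begin{dfn}
We call $I$ \textbf{continuous} if it is continuous for $D$. We call it
\textbf{continuous on $\mathfrak A_2$} if it meets the weaker requirement that
$A\mapsto I\pt{A,A^c}$ be continuous on $\{A:0<P(A)<1\}$.
\end{dfn}

\begin{rmk}\label{rmk:cts}
The entropy $L_\m$ of Example~\ref{exm:L} is continuous. To see this, let
$D(\cB_k,\cA)\to0$, and choose $Z_k$ with $P(Z_k)\to0$ outside which the two
algebras agree. Let $A_1,\dots,A_n$ be the non-null atoms of $\cA$. For large $k$
the sets $A_i\setminus Z_k$ are the traces of $n$ distinct non-null atoms
$B_{k,i}$ of $\cB_k$, and there are no others since $N(\cB_k)=n$. As
$A_i\triangle B_{k,i}\subset Z_k$, the sum $L_\m(\cB_k)$ converges to $L_\m(\cA)$
term by term.
\end{rmk}

Write $\cF_0:=\{A:0<P(A)<\frac12\}$. If $I$ is continuous on $\mathfrak A_2$,
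then \eqref{eq:G} defines a continuous function $G$ on $\cF_0$.

\begin{prn}\label{prn:formula}
Let $I$ be continuous on $\mathfrak A_2$, and let $V,W\in\cF_0$ be disjoint sets
of equal measure. For every partition $\cA$ separating them,
\begin{equation}\label{eq:formula}
 I(T\cA)-I(\cA)=\bigl[G(W)-G(V)\bigr]\,r(\cA).
\end{equation}
In particular, if $S$ is disjoint from $V+W$ and $S+V\in\cF_0$, then
\begin{equation}\label{eq:shift}
 G(S+W)-G(S+V)=G(W)-G(V).
\end{equation}
\end{prn}

\begin{proof}
Choose $B_0$ of measure $\frac12$ with $V\subset B_0\subset W^c$. For $x$ near
$0$, add to $B_0$ or remove from it a subset of $(V+W)^c$ so as to obtain a set
$B_x$ of measure $1/(1+2^x)$. Then $\cB_x=\pt{B_x,B_x^c}$ separates $V$ and $W$,
and $r(\cB_x)=x$. Hence every real number is a finite sum of values of $r$.
Define $\varphi\colon\R\to\R$ by
\[
 \varphi\Bigl(\sum_ir(\cA_i)\Bigr):=\sum_i\delta(\cA_i).
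\]
This is unambiguous: given two lists with the same $r$-sum $x$, append to both
one list with $r$-sum $-x$ and apply Proposition~\ref{prn:balance}. Clearly
$\varphi$ is additive. By continuity on $\mathfrak A_2$,
$\varphi(x)=\delta(\cB_x)\to\delta(\cB_0)=\varphi(0)$ as $x\to0$. So $\varphi$ is
linear.

To find its slope, take $\cA=\pt{V,V^c}$. Then $T\cA=\pt{W,W^c}$, and so
$\delta(\cA)/r(\cA)=G(W)-G(V)$. This proves \eqref{eq:formula}. Taking
$\cA=\pt{S+V,(S+V)^c}$ instead gives the slope as $G(S+W)-G(S+V)$, which proves
\eqref{eq:shift}.
\end{proof}

\begin{lem}\label{lem:measure}
Let $G\colon\cF_0\to\R$ be any continuous function that satisfies
\eqref{eq:shift} for all $S,V,W$ as above, and let $\eta=\frac1{12}$. There is a
finitely additive $\m\ll P$ on $\cF$ such that $\m(\Omega)=0$ and
\[
 \m(W)-\m(V)=G(W)-G(V)\qquad\text{whenever }0<P(V)=P(W)\le\eta .
\]
\end{lem}

\begin{proof}
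For $a,b>0$ with $a+b\le\frac13$, take disjoint sets $A,B$ of measures $a,b$ and
put
\[
 c(a,b):=G(A+B)-G(A)-G(B).
\]
The choice of sets does not matter. Indeed, any two such pairs leave room for a
third pair disjoint from both, and \eqref{eq:shift} lets us pass to that pair one
set at a time. The function $c$ is symmetric. It is also continuous, since a
small change of $(a,b)$ can be effected by a small change of $A$ and $B$.
Moreover, for $a,b,s>0$ with $a+b+s\le\frac13$,
\begin{equation}\label{eq:cocycle}
 c(a,s)+c(b,s+a)=c(b,s)+c(a,s+b)=c(a,b)+c(a+b,s),
\end{equation}
as all three expressions equal $G(A+B+S)-G(A)-G(B)-G(S)$ for disjoint sets of
measures $a,b,s$.

For $0<t\le\eta$ and $\eta\le x\le2\eta$ set
\begin{equation}\label{eq:g}
 g(t):=\frac1\eta\left(\int_x^{x+t}c(\eta,s)\,ds-\int_x^{x+\eta}c(t,s)\,ds\right).
\end{equation}
The integrands are defined because $4\eta=\frac13$. The bracket does not depend
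on $x$, since its derivative in $x$ is
\[
 c(\eta,x+t)-c(\eta,x)-c(t,x+\eta)+c(t,x),
\]
which vanishes by \eqref{eq:cocycle}. Plainly $g$ is continuous. For $a,b>0$ with
$a+b\le\eta$, compute $g(a+b)$ and $g(a)$ with $x=\eta$, and $g(b)$ with
$x=\eta+a$. The integrals of $c(\eta,\cdot)$ cancel, and \eqref{eq:cocycle} gives
\begin{align*}
 g(a+b)-g(a)-g(b)
 &=\frac1\eta\int_\eta^{2\eta}\bigl[c(a,s)+c(b,s+a)-c(a+b,s)\bigr]\,ds\\
 &=c(a,b).
\end{align*}
Consequently
\[
 \m_0(A):=G(A)-g(P(A))
\]
is additive and continuous on the sets with $0<P(A)\le\eta$.

By continuity $\m_0(A)$ is unchanged when a null set is added to $A$, so
additivity persists if we put $\m_0=0$ on null sets. Extend $\m_0$ to $\cF$ by
cutting a set into pieces of measure at most $\eta$ and summing. Two cuttings
have a common refinement, so the extension is well defined and finitely additive.
Fix a set $E$ of measure $\eta/2$. By continuity at $E$,
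\[
 \m_0(V)=\m_0(E\cup V)-\m_0(E\setminus V)\longrightarrow0
 \qquad\text{as }P(V)\to0 .
\]
Thus $\m:=\m_0-\m_0(\Omega)P$ has all the required properties.
\end{proof}

\begin{thm}[Paszkiewicz and Sobieszek]\label{thm:main}
Let $P$ be a finitely additive probability with the Darboux property, and let $I$
be an additive partition entropy that is continuous on $\mathfrak A_2$. There is
exactly one way to write
\[
 I=\widetilde I+L_\m
\]
with $\widetilde I$ an additive partition entropy that depends only on the
measures of atoms, and $\m\ll P$ finitely additive with $\m(\Omega)=0$. The
entropy $L_\m$ is continuous, and $\widetilde I$ is continuous whenever $I$ is.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:measure} to the function \eqref{eq:G}, and consider the
additive partition entropy $\widetilde I:=I-L_\m$. For an exchange with
$0<P(V)=P(W)\le\eta$, the definition of $L_\m$ and formula \eqref{eq:formula}
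give
\[
 L_\m(T\cA)-L_\m(\cA)=\bigl[\m(W)-\m(V)\bigr]\,r(\cA)=I(T\cA)-I(\cA).
\]
So these exchanges preserve $\widetilde I$. Exchanges of null sets preserve it by
Proposition~\ref{prn:neutral}. By Lemma~\ref{lem:connect}, $\widetilde I$ depends
only on the measures of atoms. The assertions about continuity follow from
Remark~\ref{rmk:cts}.

For uniqueness, let $\mathfrak n$ be the difference of the set functions in two
decompositions. Then $\mathfrak n(\Omega)=0$, and for $A\in\cF_0$ the number
\[
 L_{\mathfrak n}\pt{A,A^c}=\mathfrak n(A)\log\frac{P(A^c)}{P(A)}
\]
depends only on $P(A)$. So for $k\ge3$ the function $\mathfrak n$ is constant on
the sets of measure $1/k$. The constant is $0$, since $k$ such sets make up
$\Omega$. Any set $A$ is a disjoint union of such sets and a remainder $R_k$ of
measure less than $1/k$. Hence $\mathfrak n(A)=\mathfrak n(R_k)\to0$, and
$\mathfrak n=0$.
\end{proof}

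\section{Final remarks}

It remains to deduce the countably additive statement, Theorem 2 of \cite{PS}.
Here we use Sierpi\'nski's theorem \cite{Si} that a nonatomic, countably additive
probability on a $\sigma$-algebra has the Darboux property. For an additive
entropy $H$, write $H_P\pt{A_1,\dots,A_n}:=H(P(A_1),\dots,P(A_n))$.

\begin{thm}[Paszkiewicz and Sobieszek]\label{thm:prob}
Let $I$ be an additive partition entropy on a nonatomic probability space,
continuous on $\mathfrak A_2$. Then $I=H_P+L_\m$ for a unique pair consisting of
an additive entropy $H$ and a countably additive $\m\ll P$ with $\m(\Omega)=0$.
The entropy $L_\m$ is continuous. If $I$ is continuous, then so is $H_P$, and $H$
is continuous on each open simplex $\{p\in\R^n:p_i>0,\ \sum p_i=1\}$.
\end{thm}

\begin{proof}
Take the decomposition of Theorem~\ref{thm:main}. If $E_k\downarrow\emptyset$,
then $P(E_k)\to0$ and so $\m(E_k)\to0$. Thus $\m$ is countably additive. By
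cutting, any two probability vectors are realised by a pair of independent
partitions. Hence the equation $H_P=\widetilde I$ determines $H$, and $H$ is
symmetric and additive.

Only the continuity of $H$ is not yet covered. Let $p,p'$ lie in the same open
simplex and let $\cA$ realise $p$. Trim the cells with $p_i>p_i'$ and share the
trimmings among the other cells, so as to obtain a partition $\cA'$ realising
$p'$. Then $D(\cA,\cA')\le\sum_i|p_i-p_i'|$. So if $\widetilde I$ is continuous,
$H$ is continuous at $p$.
\end{proof}

\end{document}
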